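# Second-Order Methods under Arbitrary Sequences of Hessian Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex function with Lipschitz continuous Hessian when the Hessian returned by the $t$-th oracle call has error at most $\mu_t\in[0,\infty]$. The known optimal rate for inexact Hessians depends on the largest of these errors. We replace the largest error by an explicit quantity $\mathcal P_T$ that depends on the whole sequence. A cubic regularized method that is not told the errors finds an $\epsilon$-solution in $T$ calls whenever $\mathcal P_T\ge C\ln^5T$. If $\mathcal P_T$ is below an absolute constant, no randomized algorithm can do so, even if it knows the errors. As a consequence, we determine the oracle complexity up to logarithmic factors for every distribution of independent error levels. For error levels that are uniform on an interval, it is of order $\epsilon^{-1/3}$, while the earlier bounds give $\epsilon^{-1/2}$.

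**Keywords:** convex optimization, inexact Newton method, cubic regularization, corrupted Hessians, oracle complexity.

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ is convex, has a minimizer $x_*$ with $\|x_0-x_*\|\le R$, and satisfies

$$\|\nabla^2f(x)-\nabla^2f(x')\|\le\gamma\|x-x'\|\qquad\forall x,x'\in\mathbb R^n\tag{1.2}$$

for some $\gamma>0$. The $t$-th oracle call, made at a point $x_t$, returns $f(x_t)$, $\nabla f(x_t)$ and a symmetric matrix $H_t$ with

$$\|H_t-\nabla^2f(x_t)\|\le\mu_t.\tag{1.3}$$

Ghadimi, Liu and Zhang (2017) extended the cubic regularized Newton method (Nesterov and Polyak, 2006) and its acceleration (Nesterov, 2008) to inexact Hessians. If $\mu_t\le\mu_u$ for all $t$, their main theorem gives the complexity bound

$$\mathcal O(1)\left\{\sqrt{\frac{\mu_uR^2}{\epsilon}}+\Big(\frac{\gamma R^3}{\epsilon}\Big)^{1/3}\right\}.$$

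Chen et al. (2026) improved it to

$$\mathcal O(1)\left\{\sqrt{\frac{\mu_uR^2}{\epsilon}}+\Big(\frac{\gamma R^3}{\epsilon}\Big)^{2/7}\right\},\tag{1.4}$$

which is optimal for deterministic algorithms when every $\mu_t$ equals $\mu_u$. The complexity is also known when the Hessian is exact at every $m$-th call and unavailable otherwise. X. Zhang et al. (2026) showed that it is then, up to logarithmic factors,

$$m+m^{1/7}\Big(\frac{\gamma R^3}{\epsilon}\Big)^{2/7}.\tag{1.5}$$

These results cover two special error sequences. The bound (1.4) says nothing once a single matrix is arbitrarily wrong, and (1.5) needs exact Hessians at known times. We ask what can be achieved for a general sequence $\{\mu_t\}$ when the algorithm does not know which matrices are accurate.

### 1.1 Our contribution

For an error level $\mu\in[0,\infty]$ and a length $\ell\ge1$, let

$$\pi(\mu,\ell)=\min\left\{1,\ \ell\sqrt{\frac{\epsilon}{\mu R^2}},\ \Big(\frac{\ell^3\epsilon}{\gamma R^3}\Big)^{2/7}\right\},\qquad \mathcal P_T=\max\sum_j\pi(\mu_{s_j},\ell_j).\tag{1.6}$$

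The maximum is over all families of disjoint intervals $\{s_j,\dots,s_j+\ell_j-1\}\subset\{1,\dots,T\}$. One may read $\pi(\mu,\ell)$ as the fraction of the work that can be done with one matrix of error $\mu$ and the $\ell$ gradients that follow it.

First, we give a method that finds an $\epsilon$-solution in $T$ calls, with probability at least $1-1/T$, whenever

$$\mathcal P_T\ge C\ln^5T$$

(Theorem 6). It has no information about $\{\mu_t\}$, and almost all of the matrices may be arbitrary. The two special sequences above give (1.4) and (1.5) up to logarithmic factors.

Second, we prove that $\mathcal P_T>c$ is necessary for every sequence, where $c>0$ is an absolute constant (Theorem 10). This holds for all randomized algorithms, including those that know the sequence. The lower bounds of Chen et al. (2026) and X. Zhang et al. (2026) are for deterministic algorithms.

Third, suppose that each matrix has error at most $\mu$ with probability at least $p$ and is arbitrary otherwise. Waiting for an accurate matrix at every iteration would multiply (1.4) by $1/p$. Up to logarithmic factors, our method needs only

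$$\mathcal N(\mu,p)=\frac1p+\sqrt{\frac{\mu R^2}{\epsilon}}+p^{-1/7}\Big(\frac{\gamma R^3}{\epsilon}\Big)^{2/7}\tag{1.7}$$

calls, simultaneously for all valid pairs $(\mu,p)$. For independent error levels with any common distribution, the best such bound is optimal (Corollary 11). We also derive an upper bound for strongly convex problems (Corollary 7).

Our results concern oracle calls. The method uses function values and takes $\gamma$, $R$ and $\epsilon$ as input, and the lower bounds hold in sufficiently high dimension.

### 1.2 Other related works

With exact Hessians, the exponent $2/7$ is due to Monteiro and Svaiter (2013). Arjevani et al. (2019) proved it optimal, and Carmon et al. (2022) and Kovalev and Gasnikov (2022) removed a logarithmic factor. Agafonov et al. (2024) proved a lower bound of the form (1.4) for linear span methods. Agafonov et al. (2026a) attained (1.4) without knowing the problem parameters, and Agafonov et al. (2026b) allowed stochastic gradients. These accelerated bounds are stated in terms of a single Hessian error level. Periodic reuse of Hessians was analyzed by Doikov et al. (2023). Cubic models that are accurate only with some probability were studied for nonconvex problems by Cartis and Scheinberg (2018) and Scheinberg and Xie (2023).

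Our proofs use several earlier ideas.

- The outer loop is the damped scheme of Carmon et al. (2022), with a prescribed regularization schedule as in Chen et al. (2026).
- From X. Zhang et al. (2026) we take the cubic coefficient $\gamma/m^3$, the control of curvature by a weighted sum of function values along a ray, and the grouping of a hard chain into cubic blocks. Lemma 2 is a variant of their Lemmas 4.5 and 4.6.
- Algorithm 1 obtains acceleration from optimistic online learning (Cutkosky, 2019a; Joulani et al., 2020). Competing with many norms at a logarithmic cost is known in that field (Foster et al., 2017; Cutkosky, 2019b).
- The simulation of adaptive queries by Gaussian vectors in Lemma 9 follows the idea of Chewi et al. (2023), which H. Zhang et al. (2026) applied to nonconvex problems.

### 1.3 Notation

The symbol $\|\cdot\|$ stands for the Euclidean and spectral norms, and $[A]_+$ is the projection of a symmetric matrix onto the positive semidefinite cone. We write $B_g(x;x')=g(x)-g(x')-\langle\nabla g(x'),x-x'\rangle$. An $\epsilon$-solution is a point $x$ with $f(x)-f(x_*)\le\epsilon$. The symbol $\mathcal O(1)$ denotes an absolute constant.

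In all algorithms and proofs we replace $f$ by $f(x_0+Rx)/\epsilon$. Then $x_0=0$ and $R=\epsilon=1$, while $\gamma$ and $\mu_t$ become $\gamma R^3/\epsilon$ and $\mu_tR^2/\epsilon$. With

$$\kappa=\gamma^{-2/7},\qquad\sigma(\ell)=\min\{\ell^{-1},\kappa\ell^{-1/7}\}\quad(\ell>0),$$

we have $\pi(\mu,\ell)=\ell\min\{\mu^{-1/2},\sigma(\ell)\}$. The function $\sigma$ is strictly decreasing, and $\sigma(\ell/2)\le2\sigma(\ell)$.

## 2. Cubic proximal steps with a list of Hessian approximations

In this section we show how to make progress on a proximal subproblem from $m$ matrices, only one of which needs to be accurate. The cost is nearly linear in $m$. For an integer $m\ge1$, called the *scale*, set

$$K=\frac1{m\sigma(m)}=\max\{1,(\gamma/m^3)^{2/7}\},\quad M=K^{7/2},\quad\Gamma=3m^3M,\quad\bar\mu=m^2K^2.\tag{2.1}$$

Thus $\Gamma=3\max\{m^3,\gamma\}$ and $\bar\mu=\sigma(m)^{-2}\le\Gamma/3$. The subproblem is to minimize

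$$F(x)=f(x)+\frac\nu2\|x-w\|^2+\frac M3\|x-w\|^3,\qquad\text{where }\nu\ge K^2,\ \ \|w-x_*\|\le2.\tag{2.2}$$

Let $y_*$ be the minimizer of $F$, let $G=F-F(y_*)$, and let $Y=\{x:\|x-w\|\le3\}$. Since $F(y_*)\le F(x_*)$ and $f(y_*)\ge f(x_*)$, we have $\|y_*-w\|\le2$.

The function $\frac13\|\cdot\|^3$ has a $2$-Lipschitz Hessian, and its Bregman divergence is at least $\frac16\|x-x'\|^3$ (Nesterov, 2008). Hence $\nabla^2F$ is $\Gamma$-Lipschitz and

$$G(x)\ge\frac\nu2\|x-y_*\|^2+\frac M6\|x-y_*\|^3.\tag{2.3}$$

We begin with an accelerated gradient method that uses $m$ preconditioners $P_1,\dots,P_m\succ0$ at once. Write $\|u\|_i^2=\langle P_iu,u\rangle$ and $\|g\|_{i,*}^2=\langle P_i^{-1}g,g\rangle$. Given a closed convex set $X\ni0$, a number $D\ge1$ and a nonempty set $I\subset\{1,\dots,m\}$, put $q=1+\ln m$ and

$$\psi_i(S)=\max_{u\in X,\ \|u\|_i\le D}\Big\{-\langle S,u\rangle-\frac{\|u\|_i^2}{2D^2}\Big\},\qquad\Psi_I(S)=\frac1q\ln\sum_{i\in I}e^{q\psi_i(S)}.\tag{2.4}$$

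**Algorithm 1: Accelerated gradient method with a list of preconditioners**

Input: a differentiable convex function $\Phi$, the set $X$, the matrices $P_i$, and $D$.

0. Set $u=S=0$, $A=1$, $I=\{1,\dots,m\}$ and $a=1/(4D\sqrt q)$.
1. If $I=\emptyset$ or $A\ge80$, return $u$. Otherwise let $g=\nabla\Phi(u)$ and compute
$$z=-\nabla\Psi_I(S+ag),\quad u^+=\frac{Au+az}{A+a},\quad g^+=\nabla\Phi(u^+),\quad\beta_i=\|g^+-g\|_{i,*}.$$
2. If every $i\in I$ satisfies
$$B_\Phi(u;u^+)\ge\tfrac12\min\{\beta_i,\beta_i^2\},\tag{2.5}$$
replace $(u,S,A)$ by $(u^+,S+ag^+,A+a)$. Otherwise delete from $I$ the indices that violate (2.5). Go to step 1.

The point $z$ is a convex combination of the maximizers in (2.4), so all iterates lie in $X$. Every pass increases $A$ by $a$ or deletes an index. The algorithm therefore evaluates $\Phi$ and $\nabla\Phi$ at most $\mathcal O(1)(m+D\sqrt q)$ times, whatever the matrices are. The next lemma shows that one suitable matrix in the list is enough.

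**Lemma 1.** *Suppose that $u_*\in X$ and an index $i_*$ satisfy $\Phi(0)-1\le\Phi(u_*)\le\Phi(0)$ and $\|u_*\|_{i_*}\le D$. Suppose also that*

$$B_\Phi(u+h;u)\le\tfrac12\|h\|_{i_*}^2\quad\text{whenever }u\in X,\ \Phi(u)\le\Phi(0)+3,\ \|h\|_{i_*}\le1.\tag{2.6}$$

*Then the output of Algorithm 1 satisfies $\Phi(u)\le\Phi(u_*)+1/32$.*

*Proof.* Define

$$V=A[\Phi(u)-\Phi(u_*)]+\Psi_I(S)+\langle S,u_*\rangle.$$

We show by induction that $i_*\in I$ and $V\le2$. Both hold initially, since $\Psi_I(0)=(\ln m)/q\le1$. When they hold, $\Psi_I(S)\ge\psi_{i_*}(S)\ge-\langle S,u_*\rangle-\frac12$, and therefore

$$A[\Phi(u)-\Phi(u_*)]\le5/2.\tag{2.7}$$

In particular, (2.6) applies at $u$. Combining it with $\Phi(u+h)\ge\Phi(u^+)+\langle g^+,u+h-u^+\rangle$ gives

$$B_\Phi(u;u^+)\ge\max_{\|h\|_{i_*}\le1}\Big\{\langle g^+-g,h\rangle-\tfrac12\|h\|_{i_*}^2\Big\}\ge\tfrac12\min\{\beta_{i_*},\beta_{i_*}^2\}.$$

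So $i_*$ is not deleted. Deleting other indices decreases $\Psi_I$ and hence $V$.

Consider now an accepted step, and put $\beta=\max_{i\in I}\beta_i$. Parametrize the segment from $S+ag$ to $S+ag^+$ by $[0,1]$. The objective in (2.4) is $D^{-2}$-strongly concave in $\|\cdot\|_i$, and its feasible points have norm at most $D$. Along the segment, the derivative of each $\psi_i$, $i\in I$, is therefore at most $Da\beta$ in absolute value and is $(Da\beta)^2$-Lipschitz.

The derivative of $\Psi_I$ is a weighted mean of these derivatives. Almost everywhere, its second derivative is the weighted mean of the second derivatives plus $q$ times the weighted variance of the first derivatives. By the choice of $a$ and (2.5),

$$B_{\Psi_I}(S+ag^+;S+ag)\le\min\Big\{2Da\beta,\ \frac{1+q}2(Da\beta)^2\Big\}\le\tfrac12\min\{\beta,\beta^2\}\le B_\Phi(u;u^+).$$

Convexity gives $\Psi_I(S+ag)\le\Psi_I(S)-a\langle g,z\rangle$, so

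$$\Psi_I(S+ag^+)\le\Psi_I(S)-a\langle g^+,z\rangle+B_\Phi(u;u^+).$$

On the other hand, $A(u^+-u)=a(z-u^+)$ implies

$$\begin{aligned}(A+a)\Phi(u^+)&=A\Phi(u)-AB_\Phi(u;u^+)+a[\Phi(u^+)+\langle g^+,z-u^+\rangle]\\&\le A\Phi(u)-AB_\Phi(u;u^+)+a[\Phi(u_*)+\langle g^+,z-u_*\rangle].\end{aligned}$$

Adding the last two displays and using $A\ge1$ shows that $V$ does not increase. This completes the induction. The algorithm stops with $A\ge80$, and (2.7) gives the claim. ∎

We apply Algorithm 1 to a weighted sum of values of $F$. Let

$$J=\lceil\log_2\log_2\Gamma\rceil,\qquad\alpha_k=2^{-2^k},\qquad t_k=1-2^{-k},\qquad\Delta_0=\frac1{128\Gamma^2}.$$

**Algorithm 2: One round for subproblem (2.2)**

Input: $y\in Y$ and symmetric matrices $H_1,\dots,H_m$.

1. For each $i$, set $\hat H_i=[H_i+\bar\mu I]_++\nabla^2(F-f)(y)$, and let $\hat y_i$ be the minimizer over $Y$ of
$$\tilde F_i(x)=F(y)+\langle\nabla F(y),x-y\rangle+\tfrac12\langle\hat H_i(x-y),x-y\rangle+\tfrac\Gamma6\|x-y\|^3.$$
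If $\|\nabla F(\hat y_i)\|\le1/2$ for some $i$, report *success* and return this $\hat y_i$.
2. For each $\Delta\in\{\Delta_0,2\Delta_0,4\Delta_0,\dots\}$ with $\Delta\le200\Gamma$, put $\delta=\Gamma^{2/3}\Delta^{1/3}$. Let $u_\Delta$ be the output of Algorithm 1 for
$$\Phi(u)=\frac1\Delta\sum_{k=1}^J\alpha_kF(y+t_ku),\quad X=Y-y,\quad P_i=\frac{220}\Delta(\hat H_i+\delta I),\quad D=80m.\tag{2.8}$$
3. Return the point $y^+$ with the least value of $F$ among $y$, the points $\hat y_i$, and the points $y+t_ku_\Delta$.

All returned points lie in $Y$. We call an index $i$ *good* if $\|H_i-\nabla^2f(y)\|\le\bar\mu$. For a good index,

$$\nabla^2F(y)\preceq\hat H_i\preceq\nabla^2F(y)+2\bar\mu I.\tag{2.9}$$

**Lemma 2.** *Let $i_*$ be good, let $\Delta\ge\Delta_0$, and suppose that $\Delta/2<G(y)\le\Delta$. Then the data (2.8) satisfy the assumptions of Lemma 1 with $u_*=y_*-y$. Moreover, $\Phi(u_*)\le\Phi(0)-1/16$.*

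*Proof.* We have $\sum_k\alpha_k\le1/3$, $\alpha_1t_1=1/8$, and $0\le G(y+t_ku_*)\le(1-t_k)G(y)$. Hence $1/16\le\Phi(0)-\Phi(u_*)\le1/3$.

Next we bound $\|u_*\|_{i_*}$. By (2.1) and (2.3),

$$\Gamma\|u_*\|^3\le18m^3\Delta,\qquad\delta\|u_*\|^2\le7m^2\Delta,\qquad2\bar\mu\|u_*\|^2\le4m^2\Delta.$$

For $h=u_*/(2m)$, the point $y+2h$ lies between $y$ and $y_*$. Therefore

$$\begin{aligned}2\Delta&\ge G(y)-2G(y+h)+G(y+2h)\\&=\int_0^1\!\!\int_0^1\langle\nabla^2F(y+(s+t)h)h,h\rangle\,ds\,dt\ \ge\ \langle\nabla^2F(y)h,h\rangle-\Gamma\|h\|^3.\end{aligned}$$

This gives $\langle\nabla^2F(y)u_*,u_*\rangle\le17m^2\Delta$. With (2.9) we obtain $\|u_*\|_{i_*}^2\le220\cdot28m^2\le D^2$.

It remains to prove (2.6). Let $u\in X$ satisfy $\Phi(u)\le\Phi(0)+3$, and put $y_k=y+t_ku$. Then $G(y_k)\le4\Delta/\alpha_k$. For $k<J$ we can write $y_k=\tau y+(1-\tau)y_{k+1}$ with $2^{-k-1}\le\tau\le1$. By convexity, for every $h$,

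$$G(y_k\pm h)\le\tau G(y\pm h/\tau)+(1-\tau)G(y_{k+1}).$$

Average over the two signs, and expand to second order at $y_k$ and at $y$ with $\|h\|=\rho$. Since $G(y_k)\ge0$ and $\tau G(y)+(1-\tau)G(y_{k+1})\le4\Delta/\alpha_k^2$, we get

$$\nabla^2F(y_k)\preceq\frac1\tau\nabla^2F(y)+\Big(\frac{2\Gamma\rho}{3\tau^2}+\frac{8\Delta}{\alpha_k^2\rho^2}\Big)I\qquad\forall\rho>0.$$

For $\rho=(\Delta/\Gamma)^{1/3}(\tau/\alpha_k)^{2/3}$, the coefficient of $I$ is at most $9\delta\tau^{-4/3}\alpha_k^{-2/3}$.

For $k=J$ we use $\alpha_J\le1/\Gamma$, $\|u\|\le6$ and $\delta\ge1/6$. They give $\alpha_J\nabla^2F(y_J)\preceq\alpha_J\nabla^2F(y)+36\delta I$. Since $\sum_k2^{k+1}\alpha_k\le2$ and $\sum_k2^{4(k+1)/3}\alpha_k^{1/3}\le20$, summation yields

$$\Delta\,\nabla^2\Phi(u)\preceq2\nabla^2F(y)+216\delta I.$$

Finally, $\Delta\,\nabla^2\Phi$ is $\Gamma$-Lipschitz, and $\|h\|_{i_*}\le1$ implies $\Gamma\|h\|\le\Gamma\sqrt{\Delta/\delta}=\delta$. Hence $\nabla^2\Phi\preceq P_{i_*}$ on the segment $[u,u+h]$, which proves (2.6). ∎

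**Theorem 3.** *Algorithm 2 uses at most $\mathcal O(1)\,m\ln^2\Gamma$ values and gradients of $f$. If some index is good and the algorithm does not report success, then*

$$G(y)>\Delta_0\qquad\text{and}\qquad G(y^+)\le\min\{50\Gamma,\ \tfrac{31}{32}G(y)\}.\tag{2.10}$$

*Proof.* There are $\mathcal O(1)\ln\Gamma$ values of $\Delta$. Each costs $\mathcal O(1)Jm\sqrt q\le\mathcal O(1)m\ln\Gamma$ evaluations, which proves the first claim.

Let $i$ be good. By (2.9),

$$F(x)\le\tilde F_i(x)\le F(x)+\bar\mu\|x-y\|^2+\tfrac\Gamma3\|x-y\|^3.$$

Comparing $\hat y_i$ with $x=y$ and with $x=y_*$, and using $\|y-y_*\|\le5$, we get $G(\hat y_i)\le\min\{G(y),50\Gamma\}$.

Suppose that $G(y)\le\Delta_0$. By (2.3), both $y$ and $\hat y_i$ lie within $1/(8\Gamma)$ of $y_*$. So $\hat y_i$ is interior to $Y$, and $\nabla\tilde F_i(\hat y_i)=0$. With $r=\|\hat y_i-y\|\le1/(4\Gamma)$, this gives $\|\nabla F(\hat y_i)\|\le2\bar\mu r+\Gamma r^2\le1/2$, and the algorithm reports success. Hence $G(y)>\Delta_0$.

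If $G(y)>100\Gamma$, the point $\hat y_i$ already gives (2.10). Otherwise one of the values $\Delta$ in step 2 satisfies $\Delta/2<G(y)\le\Delta$. Lemmas 1 and 2 give $\Phi(u_\Delta)\le\Phi(0)-1/32$. Since $\sum_k\alpha_k\le1$, some $k$ satisfies $F(y+t_ku_\Delta)\le F(y)-\Delta/32$, and (2.10) follows. ∎

## 3. Accelerated inexact Newton method under unknown errors

We now build the main method. Its outer loop accepts a point only after checking a gradient, so a wrong matrix can delay the method but cannot invalidate its output.

**Algorithm 3: Outer loop at scale $m$**

0. Set $x=z=0$, $A=0$ and $h=1/(8K)$.
1. If $A\ge1$, return $x$. Otherwise set
$$b=A^{1/4}+h,\quad A'=b^4,\quad a'=A'-A,\quad\nu=\frac{A'}{(a')^2},\quad w=\frac{Ax+a'z}{A'}.$$
2. Obtain a point $y$ with $\|\nabla F(y)\|\le1/2$, where $F$ is the function in (2.2).
3. Set $\theta=\nu/(\nu+M\|y-w\|)$ and $a=\theta a'$. Replace $(x,z,A)$ by
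$$x^+=\frac{(1-\theta)Ax+\theta A'y}{A+a},\qquad z^+=z-a\nabla f(y),\qquad A^+=A+a,$$
and go to step 1.

**Lemma 4.** *Every subproblem of Algorithm 3 satisfies the conditions in (2.2). The algorithm stops after at most $18K$ iterations, and its output satisfies $f(x)-f(x_*)\le1$.*

*Proof.* In step 1 we have $b\le9/8$ and $a'\le4hb^3\le1$. Hence $\nu\ge4K^2/b^2\ge K^2$, and $A\le2$ at all times.

Let $E=A[f(x)-f(x_*)]+\frac12\|z-x_*\|^2$, and write $g=\nabla f(y)$, $r=\|y-w\|$ and $\hat\nu=\nu/\theta$. Then $\nabla F(y)=g+\hat\nu(y-w)$ and $a^2=\theta A'/\hat\nu$. Convexity gives

$$\begin{aligned}A^+[f(x^+)-f(x_*)]&\le(1-\theta)A[f(x)-f(x_*)]+\theta A'[f(y)-f(x_*)],\\A'[f(y)-f(x_*)]&\le A[f(x)-f(x_*)]+A'\langle g,y-w\rangle+a'\langle g,z-x_*\rangle.\end{aligned}$$

Expanding $\|z^+-x_*\|^2$, we obtain

$$E^+-E\le\theta A'\langle g,y-w\rangle+\frac{a^2}2\|g\|^2=\frac{a^2}2\|\nabla F(y)\|^2-\frac{\nu A'r^2}2\le\frac a8-\frac{\nu A'r^2}2.$$

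Initially $E\le1/2$, and the numbers $a$ sum to at most $2$. Thus $E\le1$ throughout, and $\sum\nu A'r^2\le2$. The bound on the output follows, as does $\|z-x_*\|\le\sqrt2$.

The inequality $\langle g,y-x_*\rangle\ge0$ implies $\hat\nu\langle y-w,y-x_*\rangle\le\frac12\|y-x_*\|$. Hence $\|y-x_*\|\le\|w-x_*\|+1/(2\hat\nu)$, and

$$A^+\|x^+-x_*\|\le A\|x-x_*\|+a\|z-x_*\|+a^2/2\le A\|x-x_*\|+2a.$$

By induction $\|x-x_*\|\le2$, and so $\|w-x_*\|\le2$.

Finally, $A^+=(1-\theta)A+\theta A'$, so concavity gives $(A^+)^{1/4}\ge A^{1/4}+\theta h$. At most $16K+1$ iterations therefore have $\theta\ge1/2$. In any other iteration $r>\nu/M$, and $\nu A'r^2\ge\nu^3b^4/K^7\ge50/K$. There are at most $K/25$ such iterations. ∎

The right scale depends on the unknown errors, so we run all scales together. Fix a budget $T\ge2$ and let $L=1+\lceil\log_2T\rceil$. The method gives up at once if $\gamma>T^{7/2}$. Otherwise $\ln\Gamma\le\mathcal O(1)L$ at each of the scales $m=1,2,4,\dots,2^{L-1}$. By Theorem 3 there is then an integer $Q_0\le\mathcal O(1)L^2$ such that a round at scale $m$ needs at most $mQ_0$ calls. Put $Q=L(Q_0+1)$.

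**Algorithm 4: The multi-scale accelerated method**

1. Split the calls into *frames* of $Q$ consecutive calls. In each frame, give each scale one *Hessian call* and $Q_0$ *gradient calls*. Choose this assignment uniformly at random, independently for each frame.
2. At each scale $m$, run a copy of Algorithm 3. The copy keeps a current point $y$, which is set to $w$ when a subproblem begins. It groups the frames into *windows* of $m$ frames, and in each window it proceeds as follows.
   - It makes its $m$ Hessian calls at $y$ and stores $y$ with the returned matrices.
   - It uses its gradient calls to run Algorithm 2 on the data stored in the previous window, provided those data belong to the current subproblem.
   - At the end of the window, if the round reported success, it passes the returned point to step 2 of Algorithm 3. If the round returned $y^+$ without success, it replaces $y$ by $y^+$ when $F(y^+)<F(y)$.
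3. Stop as soon as one copy returns a point, and output that point.

By Lemma 4, any output is an $\epsilon$-solution, so we only have to bound the stopping time. We call a window *good* if the list collected in it has a good index.

**Lemma 5.** *There is an absolute constant $C_0$ with the following property. As long as Algorithm 4 has not stopped, the copy at scale $m$ has completed fewer than $C_0KL$ good windows.*

*Proof.* Suppose that a subproblem is current during the completed windows $i_0,\dots,i_1$, and let $y^{(i)}$ be the current point in window $i$. The values $G(y^{(i)})$ are nonincreasing. If window $i\le i_1-2$ is good, its list was processed in window $i+1$ without success. By Theorem 3,

$$G(y^{(i)})>\Delta_0,\qquad G(y^{(i+2)})\le\min\{50\Gamma,\ \tfrac{31}{32}G(y^{(i)})\}.$$

This can happen for at most $\mathcal O(1)\ln(\Gamma/\Delta_0)\le\mathcal O(1)L$ indices $i$ of each parity. By Lemma 4 there are $\mathcal O(1)K$ subproblems. ∎

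We can now state the main upper bound.

**Theorem 6.** *There is an absolute constant $C$ such that Algorithm 4 outputs an $\epsilon$-solution within $T$ calls, with probability at least $1-1/T$, in each of the following cases.*

*a) Condition (1.3) holds for a fixed sequence $\mu_1,\dots,\mu_T\in[0,\infty]$ with $\mathcal P_T\ge C\ln^5T$. Subject to (1.3), the matrices may be chosen by an adaptive adversary.*

*b) For some $\mu\ge0$ and $p\in(0,1]$, we have $T\ge C\,\mathcal N(\mu,p)\ln^4T$ and*

$$\Pr\big(\|H_t-\nabla^2f(x_t)\|\le\mu\ \big|\ \text{all previous answers and random choices}\big)\ge p\qquad\forall t.\tag{3.1}$$

*Proof.* We start with part a). Since $1\le\mathcal P_T\le\kappa T$, we have $\gamma\le T^{7/2}$. Take a family of intervals that attains $\mathcal P_T$. Assign an interval with first call $s$ and length $\ell$ to the smallest scale $m$ with $m\ge\ell$ and $\mu_s\le\sigma(m)^{-2}$.

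If there is no such scale, then $\mu_s^{-1/2}\le1/T$. These intervals contribute at most $1$ to $\mathcal P_T$ in total. An interval assigned to scale $m$ satisfies $\pi(\mu_s,\ell)\le2\ell\sigma(m)$. This is clear for $m=1$, and for $m>1$ minimality gives $\min\{\mu_s^{-1/2},\sigma(\ell)\}\le\sigma(m/2)$. Hence there is a scale $m$ whose intervals have total length

$$\Lambda\ge\frac{\mathcal P_T-1}{2L\sigma(m)}=\frac{mK(\mathcal P_T-1)}{2L}.$$

Let $g_i$ be the number of calls $t\le T$ in the $i$-th window of this scale with $\mu_t\le\bar\mu$. The intervals assigned to $m$ are disjoint, have length at most $m$, and start at such calls. Those starting in window $i$ thus have total length at most $m\min\{g_i,Q+1\}$. It follows that

$$\sum_i\min\{1,g_i/Q\}\ge\frac\Lambda{2Qm}\ge\frac{K(\mathcal P_T-1)}{4QL}.$$

Say that a complete window $i$ is *hit* if one of the copy's Hessian calls is among these $g_i$ calls. A window that is hit is good. Each Hessian call is uniform in its frame, and frames are independent. Windows are therefore hit independently, with probabilities at least $1-e^{-g_i/Q}\ge\frac12\min\{1,g_i/Q\}$.

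At most one window is incomplete, and $Q\le\mathcal O(1)L^3$. For large $C$, the expected number $E$ of hits is thus at least $\max\{2C_0KL,\ 8\ln T\}$. By Chernoff's bound there are at least $E/2$ hits with probability at least $1-e^{-E/8}\ge1-1/T$. Lemma 5 completes the proof of a).

For part b), write $\mathcal N=\mathcal N(\mu,p)$, and let $m\ge1$ be the smallest power of two with $1/\sigma(m)\ge\mathcal N$. Since $1/\sigma(1)\le1/\sigma(1/p)\le\mathcal N$, we have

$$m\ge1/p,\qquad\bar\mu\ge\mathcal N^2\ge\mu,\qquad mK=1/\sigma(m)\le2\mathcal N.$$

In particular, $m$ is one of the scales and $\gamma\le T^{7/2}$. Given the past, each window of this scale is good with probability at least $1-(1-p)^m\ge1/2$. The budget contains at least $\lfloor KT/(2Q\mathcal N)\rfloor$ complete windows, which exceeds $\max\{4C_0KL,\ 16\ln T\}$ for large $C$. Comparison with a binomial variable, Chernoff's bound and Lemma 5 finish the proof. ∎

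**Corollary 7.** *Suppose that (3.1) holds for some pair $(\mu,p)$, which need not be known.*

*a) Running Algorithm 4 with $T=2,4,8,\dots$ until it produces an output finds an $\epsilon$-solution. The expected number of calls is at most $\mathcal O(1)\,\mathcal N\ln^4(2\mathcal N)$, where $\mathcal N=\mathcal N(\mu,p)$.*

*b) If $f$ is $\lambda$-strongly convex and $\epsilon\le\lambda R^2/2$, a restarted version finds an $\epsilon$-solution with an expected number of calls at most*

$$\mathcal O(1)\left[p^{-1/7}\Big(\frac{\gamma R}\lambda\Big)^{2/7}+\Big(\frac1p+\sqrt{\frac\mu\lambda}\Big)\ln\frac{\lambda R^2}\epsilon\right]\ln^4\Big(\frac2p+\frac{\mu+\gamma R}\lambda\Big).$$

*Proof.* Once $T$ exceeds $\mathcal O(1)\mathcal N\ln^4(2\mathcal N)$, each run fails with conditional probability at most $1/4$, while the budget only doubles. This proves a).

For b), apply a) in stages $s=0,1,\dots$, with radius $R_s=2^{-s}R$ and accuracy $\lambda R_s^2/8$, starting each stage from the previous output. By strong convexity, the output of stage $s$ lies within $R_{s+1}$ of $x_*$. In stage $s$, the quantity (1.7) equals

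$$\frac1p+\sqrt{\frac{8\mu}\lambda}+p^{-1/7}\Big(\frac{8\gamma R_s}\lambda\Big)^{2/7}.$$

Summing over $\lceil\log_4(\lambda R^2/\epsilon)\rceil$ stages gives the bound. ∎

When a uniform bound $\mu_u$ is known, one can keep (1.4) without logarithmic loss. Give one call of every consecutive pair, chosen by a fair coin, to the method of Chen et al. (2026), and give the other to Algorithm 4. Each Hessian call is then uniform in a frame of length $2Q$, independently across frames, which is all that the proof of Theorem 6 requires. The combined method satisfies both Theorem 6 and (1.4).

## 4. Lower complexity bounds

This section shows that the conditions in Theorem 6 are necessary up to their logarithmic factors. The hard function is built on a chain whose links are adapted to the error sequence. Each link is vector valued, and only one hidden direction connects a block of links to the next. This prevents random queries from skipping ahead.

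A *chain* is a partition of $\{1,\dots,N\}$ into consecutive blocks $I_0,I_1,\dots$, where $I_0$ may be empty, together with weights $v_s>0$. The weights are nondecreasing on $I_0$. On each block $I_j$ with $j\ge1$, they equal a constant

$$\bar v_j\ge\kappa|I_j|^{-1/7}.\tag{4.1}$$

Put $V=\sum_sv_s$ and $v_{N+1}=0$, and let $\operatorname{end}(s)$ be the last index in the block of $s$.

We write $u\in\mathbb R^n$ as $(u_1,\dots,u_N,u')$, with *rows* $u_s\in\mathbb R^k$ and $u'\in\mathbb R^{n-kN}$. Fix a unit vector $e\in\mathbb R^k$. Let $\Pi_s=ee^\top$ if $s$ is first in its block, and let $\Pi_s$ be the identity otherwise. Define

$$\zeta_0=\frac e{\sqrt{2V}},\qquad\zeta_s=\frac{u_s}{\sqrt{v_s+v_{s+1}}},\qquad d_s=\sqrt{v_s}\,(\Pi_s\zeta_{s-1}-\zeta_s),$$

$$\varrho_j=\Big(\sum_{s\in I_j}\|d_s\|^2\Big)^{1/2},\qquad\omega=\sqrt{1+\|u\|^2},\qquad h_j(r)=\frac{\gamma r_+^3}{1+\gamma\bar v_j^2r_+},$$

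where $r_+=\max\{r,0\}$. For $c_0,\eta\in(0,1]$, let $\phi_j=h_j(\varrho_j-\eta\omega)$ and

$$\phi(u)=c_0\Big[\sum_{s\in I_0}\frac{\|d_s\|^2}{2v_s^2}+\sum_{j\ge1}\phi_j(u)\Big]+\frac12\|u\|^2.\tag{4.2}$$

The *part of $\phi$ hidden at an index $\iota$* is $c_0\phi_j$ if $\iota\in I_j$ with $j\ge1$. If $\iota\in I_0$, it is $c_0\sum_{s\in I_0,\,s\ge\iota}\|d_s\|^2/(2v_s^2)$.

**Lemma 8.** *There are absolute constants $c_0,c_1\in(0,1]$ such that the following hold for every chain with $V\le c_1$, for $\eta$ small enough in terms of the chain, and for all $k$ and $n$.*

*a) The function $\phi$ is convex and satisfies (1.2). Its minimum is at most $1/2$ and is attained in the unit ball.*

*b) The Hessian of the part hidden at $\iota$ has norm at most $v_\iota^{-2}$ everywhere.*

*c) If $|\langle u_N,e\rangle|\le\eta\|u\|/2$, then $\phi(u)\ge2$.*

*Proof.* Since $\|d_s\|^2\le2v_s(\|\Pi_s\zeta_{s-1}\|^2+\|\zeta_s\|^2)$, the linear part of the map $u\mapsto(d_s)_s$ has norm at most $\sqrt2$. Its constant part has norm at most $1$, so $\varrho_j\le2\omega$. For $r>0$ we have $h_j''(r)=2\bar v_j^{-2}[1-(1+\gamma\bar v_j^2r)^{-3}]$, and hence

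$$0\le h_j'''(r)\le6\gamma,\qquad0\le h_j'(r)/r\le h_j''(r)\le\min\{6\gamma r,\ 2\bar v_j^{-2}\}.$$

Each $\phi_j$ is twice differentiable with a locally Lipschitz Hessian. This Hessian vanishes where $r_j:=\varrho_j-\eta\omega\le0$.

Fix a unit vector $\xi$, and let $\beta_j$ be the norm of the linear part of $(d_s)_{s\in I_j}$ evaluated at $\xi$. Then $\sum_j\beta_j^2\le2$. Where $r_j>0$, the $i$-th derivatives of $\varrho_j$ and $\omega$ along $\xi$ are bounded by $\mathcal O(1)\beta_j^i\varrho_j^{1-i}$ and $\mathcal O(1)\omega^{1-i}$, for $i=1,2,3$. As $r_j\le\varrho_j\le2\omega$, the $i$-th derivative of $r_j$ is bounded by $\mathcal O(1)(\beta_j+\eta^{1/3})^ir_j^{1-i}$. The chain rule gives

$$|\nabla^2\phi_j[\xi,\xi]|\le\mathcal O(1)\bar v_j^{-2},\qquad|\nabla^3\phi_j[\xi,\xi,\xi]|\le\mathcal O(1)\gamma(\beta_j^3+\eta).$$

For $\eta\le1/N$, summation and polarization show that $\|\nabla^3\phi\|\le\mathcal O(1)c_0\gamma$ almost everywhere. A small absolute constant $c_0$ thus gives (1.2). It also gives b), where for $\iota\in I_0$ we use that the weights are nondecreasing.

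Since $\varrho_j$ is convex and $\nabla^2\omega\preceq I/\omega$, we have $\nabla^2\phi_j\succeq-\eta h_j'(r_j)\omega^{-1}I\succeq-4\eta\bar v_j^{-2}I$. The last term of (4.2) therefore makes $\phi$ convex for small $\eta$. The point with $u'=0$ and all $\zeta_s=\zeta_0$ has norm at most $1$ and has all $d_s=0$, so $\min\phi\le1/2$. Together with $\phi(u)\ge\frac12\|u\|^2$, this proves a).

For c) we may assume that $\|u\|\le2$. Let $z_s=\langle\zeta_{s-1}-\zeta_s,e\rangle=\langle d_s,e\rangle/\sqrt{v_s}$. For $s\in I_0$,

$$v_s^{-2}\|d_s\|^2\ge z_s^2/v_s\ge z_s-v_s.$$

For a block $I_j$, $j\ge1$, of length $\ell$ and weight $v$, put $r_0=\sqrt\ell\,v^{3/2}$. By (4.1) we have $\gamma v^2r_0\ge1$, so $h_j(r)\ge r^2/(2v^2)$ for $r\ge r_0$. Consequently, for all real $r$,

$$2h_j(r)\ge r_0(r-r_0)/v^2=r\sqrt{\ell/v}-\ell v.$$

The Cauchy–Schwarz inequality gives $\varrho_j\sqrt{\ell/v}\ge\sum_{s\in I_j}z_s$. Twice the bracket in (4.2) is therefore at least

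$$\frac1{\sqrt{2V}}-\langle\zeta_N,e\rangle-V-\sqrt5\,\eta\sum_{j\ge1}\sqrt{|I_j|/\bar v_j}.$$

Here $|\langle\zeta_N,e\rangle|\le\eta/\sqrt{v_N}$. For small $\eta$ the expression is at least $(2c_1)^{-1/2}-3$, which exceeds $4/c_0$ if $c_1$ is small. ∎

Given a chain and an error sequence, we define a *pointer* by $\iota_1=1$ and

$$\iota_{t+1}=\begin{cases}\iota_t+1,&\text{if }\mu_t\ge v_{\iota_t}^{-2},\\ \operatorname{end}(\iota_t)+1,&\text{otherwise.}\end{cases}\tag{4.3}$$

If the pointer reaches $N+1$, it stays there.

Let $f(x)=\phi(U^\top x)$, where $U$ is a uniformly random orthogonal matrix. In the first case of (4.3), the oracle forms $H_t$ by leaving the part hidden at $\iota_t$ out of the Hessian. In all other cases it returns the exact Hessian. By Lemma 8 b), this oracle satisfies (1.3) at every point.

**Lemma 9.** *For every chain with $V\le c_1$ there are $k$ and $n$ with the following property. If $\iota_{T+1}\le N$, then the output $\hat x$ of any randomized algorithm that makes $T$ calls satisfies $f(\hat x)-f(x_*)>1$ with probability at least $0.9$.*

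*Proof.* Fix the random seed of the algorithm. Put $x_{T+1}=\hat x$ and $u^t=U^\top x_t$. Since $\nabla\omega=u/\omega$ and $\nabla^2\omega=I/\omega-uu^\top/\omega^3$, the matrix $U^\top H_tU$ is a multiple of the identity plus a symmetric matrix $Z_t$. Both are functions of $u^t$. The range of $Z_t$ lies in the span of $u^t$ and the coordinates of certain rows, namely those on which the $d_s$ of the retained, locally nonzero terms in the bracket of (4.2) depend.

*Reduction to Gaussian vectors.* We construct independent standard Gaussian vectors $\xi^1,\dots,\xi^{T+1}\in\mathbb R^n$ such that, with $S_0=\{0\}$,

$$u^t\in S_{t-1}+\mathbb R\xi^t,\qquad S_t:=S_{t-1}+\mathbb R\xi^t+\mathbb R\nabla\phi(u^t)+\operatorname{range}Z_t.\tag{4.4}$$

These subspaces lie in the span of the Gaussian vectors and the row coordinates. Since $T<N$, they are proper subspaces when $n>(k+1)N$.

Suppose that $\xi^1,\dots,\xi^{t-1}$ and the restriction of $U$ to $S_{t-1}$ have been revealed, and that $U$ is conditionally uniform among the orthogonal extensions of this restriction. This information determines the earlier answers and hence $x_t$. Choose a unit vector $y\perp US_{t-1}$ with $x_t\in US_{t-1}+\mathbb Ry$. Then $U^\top y$ is conditionally uniform on the unit sphere of $S_{t-1}^\perp$. Multiply it by an independent chi variable with $\dim S_{t-1}^\perp$ degrees of freedom, and add an independent standard Gaussian vector in $S_{t-1}$. The result $\xi^t$ is standard Gaussian, is independent of the past, and satisfies (4.4).

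Now reveal $\xi^t$, which determines $U^\top y$, $u^t$ and $S_t$, and then reveal $U$ on $S_t$. Each step discloses $U^\top$ or $U$ only on vectors determined by earlier information, so conditional uniformity is preserved. The revealed data determine the $t$-th answer, and the construction continues.

*A likely event.* Let $\Xi$ be the span of the vectors $\xi^t$, and let $W\subset\mathbb R^k$ be the span of all their rows. These random subspaces are rotation invariant, with dimensions at most $N$ and $N^2$. The projection of $e$ onto $W$ has expected squared norm at most $N^2/k$. The projection from $\Xi$ onto the row coordinates has expected squared Frobenius norm at most $kN^2/n$. Choose $k$ large and then $n$ large. By Markov's inequality, with probability at least $0.9$,

$$|\langle w,e\rangle|\le\tfrac\eta2\|w\|\quad\forall w\in W,\qquad\|(\xi_1,\dots,\xi_N)\|\le\tfrac\eta2\|\xi'\|\quad\forall\xi\in\Xi.\tag{4.5}$$

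We assume (4.5) from now on.

*Progress along the chain.* For $\iota\le N$, let $E_\iota$ be the subspace of vectors $u$ such that

$$u'=0,\qquad u_s\in W\ \text{ for }\iota\le s\le\operatorname{end}(\iota),\qquad u_s=0\ \text{ for }s>\operatorname{end}(\iota).$$

These subspaces increase with $\iota$. We claim that $S_{t-1}\subset\Xi+E_{\iota_t}$ for $t\le T+1$. This is clear for $t=1$.

Assume the claim for some $t\le T$, and write $\iota=\iota_t$, $b=\operatorname{end}(\iota)$ and $u=u^t$. By (4.4), $u\in\Xi+E_\iota$. So all rows $u_s$ with $s\ge\iota$ lie in $W$. Moreover, $u'$ and the rows after $b$ agree with those of a vector in $\Xi$. By (4.5),

$$\sum_{s>b}\|d_s\|^2\le2\langle u_b,e\rangle^2+2\sum_{s>b}\|u_s\|^2\le\eta^2\|u\|^2<\eta^2\omega^2.$$

The terms $\phi_j$ of all later blocks thus vanish near $u$. Hence $\nabla\phi(u)$ is a linear combination of $u$ and the vectors $\nabla\|d_s\|^2$ with $s\le b$. For $s\le\iota$, such a vector is supported on the first $\iota$ rows. For $\iota<s\le b$, its nonzero rows are multiples of $d_s\in W$. Therefore $\nabla\phi(u)\in\mathbb Ru+E_{\iota+1}$.

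In the first case of (4.3), the retained, locally nonzero terms have $d_s$ depending only on rows before $\iota$, so $\operatorname{range}Z_t\subset\mathbb Ru+E_\iota$. In the second case they depend only on rows up to $b$, so $\operatorname{range}Z_t\subset\mathbb Ru+E_{b+1}$. In both cases $S_t\subset\Xi+E_{\iota_{t+1}}$, which proves the claim.

Since $\iota_{T+1}\le N$, the last row of $u^{T+1}$ lies in $W$. By (4.5) and Lemma 8, $f(\hat x)\ge2$ and $f(x_*)\le1/2$. ∎

It remains to fit a chain to the errors.

**Theorem 10.** *There is an absolute constant $c>0$ for which the following holds. Let $\gamma,R,\epsilon>0$ and $T\ge1$, and assume one of two conditions.*

*a) The sequence $\mu_1,\dots,\mu_T\in[0,\infty]$ is fixed, and $\mathcal P_T\le c$.*

*b) The $\mu_t$ are independent, with $\Pr(\mu_t\le\mu)=p(\mu)$ for a function $p$ that is positive at some finite $\mu$, and $T\le c\,\mathcal N_*$, where*

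$$\mathcal N_*=\inf\{\mathcal N(\mu,p(\mu)):\ 0\le\mu<\infty,\ p(\mu)>0\}.$$

*Then, in some dimension $n$, every randomized algorithm that makes $T$ calls fails to output an $\epsilon$-solution with probability at least $3/4$ on some instance of (1.1)–(1.3). This remains true if the algorithm is given $\mu_1,\dots,\mu_T$ in advance. In case b), the function $f$ does not depend on the realized errors.*

*Proof.* By Lemma 9 and averaging over $U$, it suffices to find a nonrandom chain with $V\le\mathcal O(1)c$ such that $\iota_{T+1}\le N$ with probability at least $0.9$.

*Part a).* Take $N=T+1$ and define $\ell_s=\max\{1,\kappa^7\mu_s^{7/2}\}$, so that $\kappa\ell_s^{-1/7}=\min\{\kappa,\mu_s^{-1/2}\}$. Since $c<1$, the entry $1$ never attains the minimum in (1.6). Any disjoint intervals in $\{1,\dots,T\}$ with first calls $s_j$ and lengths $m_j$ thus satisfy

$$\sum_j\kappa m_j\max\{\ell_{s_j},m_j\}^{-1/7}\le c.\tag{4.6}$$

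Let $s_0$ be the first $s\le T$ with $\ell_s\le T+1-s$, and put $I_0=\{1,\dots,s_0-1\}$. If there is no such $s$, put $I_0=\{1,\dots,T+1\}$. On $I_0$ define

$$v_t=\frac cT+\max_{s\le\min\{t,T\}}\kappa\ell_s^{-1/7}.$$

For $t\in I_0$ with $t\le T$ we have $\ell_t>1$, and hence $\mu_t\ge v_t^{-2}$. Cut $I_0\cap\{1,\dots,T\}$ at the calls where the maximum increases. A piece that starts at $s$ has length less than $\ell_s$, so (4.6) bounds the total weight of these calls by $2c$. Including the index $T+1$, if present, the weight of $I_0$ is at most $4c$. This settles the case in which $s_0$ does not exist.

Otherwise, split $\{s_0,\dots,T+1\}$ from left to right. A block that starts at $b$ ends at the first $t\ge b$ for which $t=T+1$ or $\min_{b\le s\le t}\ell_s\le t-b+1$. Give each index of a block of length $m$ the weight $2\kappa m^{-1/7}$. Every index $s$ of this block except the last has $\ell_s>m-1\ge\max\{1,m/2\}$, and so $\mu_s\ge v_s^{-2}$. At the last index, the two cases of (4.3) agree. Hence $\iota_t=t$ for all $t\le T+1$.

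To bound the weight of these blocks, let $n_0=T+1-s_0$ and

$$\tau_t=\min_{s_0\le s\le\min\{t,T\}}(\ell_s+t-s)\qquad(t\ge s_0).$$

Applying (4.6) to the single interval $\{s_0,\dots,T\}$ gives $\kappa n_0^{6/7}\le c$. Next, cut this interval at the calls where $\ell_s-s$ reaches a new minimum. On a piece with first call $s$ and length $m$ we have $\tau_t=\ell_s+t-s$, and the sum of $\tau_t^{-1/7}$ is at most $\min\{m\ell_s^{-1/7},\frac76m^{6/7}\}$. For $t>T$ we have $\tau_t\ge t-T$. By (4.6),

$$\sum_{t=s_0}^{T+n_0}\kappa\tau_t^{-1/7}\le\tfrac76c+\tfrac76\kappa n_0^{6/7}\le3c.\tag{4.7}$$

The block containing $T+1$ has total weight at most $2\kappa(2n_0)^{6/7}\le4c$. Every other block, with length $m_j$ and last index $e_j$, contains a call $s$ with $\ell_s\le m_j$. Call $\{e_j,\dots,e_j+m_j-1\}$ its *shadow*. The shadow lies in $\{s_0,\dots,T+n_0\}$, and $\tau_t\le3m_j$ on it.

Fix $t$, and list from right to left the blocks whose shadows contain $t$. The shadow of each listed block covers all blocks listed before it, so its length is at least the sum of their lengths. The $i$-th block in the list therefore has length at least $2^{i-2}\tau_t/3$. Summing a geometric series and using (4.7), we obtain

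$$\sum_j2\kappa m_j^{6/7}=\sum_t\ \sum_{j:\ t\text{ in shadow }j}2\kappa m_j^{-1/7}\le\mathcal O(1)\sum_{t=s_0}^{T+n_0}\kappa\tau_t^{-1/7}\le\mathcal O(1)c.$$

Hence $V\le\mathcal O(1)c$.

*Part b).* Give every index the weight $v=4/\mathcal N_*$, and let $m>0$ be the real number with $\sigma(m)=v$. We have $p(v^{-2})<1/m$. Otherwise each of the three terms of $\mathcal N(v^{-2},p(v^{-2}))$ would be at most $1/v=\mathcal N_*/4$, contradicting the definition of $\mathcal N_*$. The number $Z$ of calls with $\mu_t<v^{-2}$ thus satisfies $\mathbb EZ\le T\min\{1,1/m\}$.

If $m>10T$, take the single block $I_0=\{1,\dots,T+1\}$. With probability at least $0.9$ we have $Z=0$, and then $\iota_{T+1}=N$.

If $m\le10T$, then $mv\le40c<1$, and so $v=\kappa m^{-1/7}$. Take $I_0=\emptyset$ and blocks of length $\lceil m\rceil$, which satisfy (4.1). Use as many blocks as needed to have $22T\le N\le32T$. We have $\iota_{T+1}\le1+T+\lceil m\rceil Z$ and $\mathbb E[\lceil m\rceil Z]\le2T$. By Markov's inequality, $\iota_{T+1}\le N$ with probability at least $0.9$.

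In both cases $V\le32Tv\le128c$. ∎

**Corollary 11.**

*a) Suppose that, in every dimension, some algorithm that knows the fixed sequence $\mu_1,\dots,\mu_T$ finds an $\epsilon$-solution of every instance with probability at least $1/2$. Then Algorithm 4, which does not know the sequence, does the same when the sequence is repeated $\mathcal O(1)\ln^5(2T)$ times.*

*b) For independent error levels as in Theorem 10 b), consider the least number of calls that suffices to find an $\epsilon$-solution with probability $1/2$ in every dimension. It lies between $c\,\mathcal N_*$ and $\mathcal O(1)\,\mathcal N_*\ln^4(2\mathcal N_*)$, provided $c\,\mathcal N_*\ge1$.*

*Proof.* In a), Theorem 10 gives $\mathcal P_T>c$. By (1.6), $r$ repetitions give $\mathcal P_{rT}\ge rc$, and Theorem 6 a) applies for some $r\le\mathcal O(1)\ln^5(2T)$. Part b) combines Theorems 6 b) and 10 b). ∎

As an example, let the $\mu_t$ be independent and uniform on $[0,\mu_u]$. Minimizing $\mathcal N(p\mu_u,p)$ over $p\in(0,1]$ shows that, up to absolute constants, $\mathcal N_*$ equals

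$$1+\Big(\frac{\mu_uR^2}\epsilon\Big)^{1/3}+\Big(\frac{\mu_uR^2}\epsilon\Big)^{1/9}\Big(\frac{\gamma R^3}\epsilon\Big)^{2/9}+\Big(\frac{\gamma R^3}\epsilon\Big)^{2/7}.$$

The complexity is thus $\epsilon^{-1/3}$ up to logarithmic factors. The errors here are bounded by $\mu_u$ and do not tend to zero, and (1.4) gives only $\epsilon^{-1/2}$.

## 5. Implementation issues

All auxiliary problems in our method are explicit and convex. Step 1 of Algorithm 2 minimizes a cubic regularized quadratic over a ball. Evaluating $\psi_i$ and its gradient amounts to minimizing a strongly convex quadratic over the intersection of a ball and an ellipsoid. We have assumed that these problems are solved exactly.

The copy at scale $m$ stores at most $2m$ Hessian approximations, and each pass of Algorithm 1 solves up to $m$ auxiliary problems. The method therefore saves oracle calls at the price of memory and arithmetic. We have not tested it numerically and make no claim about its running time in practice.

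## 6. Conclusion

We have replaced the uniform error bound in the analysis of accelerated inexact Newton methods by the quantity $\mathcal P_T$, which accounts for the size and timing of every Hessian error. A method that does not know the errors succeeds when $\mathcal P_T\ge C\ln^5T$, and no randomized method succeeds when $\mathcal P_T\le c$. For independent, identically distributed error levels, this determines the complexity up to logarithmic factors.

The range $c<\mathcal P_T<C\ln^5T$ remains open. It matters most for sequences with only a few usable Hessians, since each matrix contributes at most $1$ to $\mathcal P_T$. We have also not proved a matching lower bound for the strongly convex estimate in Corollary 7.
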